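# Superlinear Convergence of the Extended Kalman Filter on Semismooth Zero-Residual Problems under the Polyak–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a rule for the forgetting factor and the regularization parameter of the Extended Kalman Filter (EKF) for least squares problems with $n$ unknowns and $m$ data blocks. The method uses the unit stepsize, $O(n^2)$ storage, and one additional evaluation of the residual per cycle. Under Lipschitz assumptions around the initial level set, it drives the gradient to zero.

Suppose in addition that a cluster point has zero residual, that the Polyak–Łojasiewicz inequality holds near it, and that the blocks are strongly semismooth there. Then the R-order of convergence is at least $2^{1/n}$ per cycle. The solution need not be isolated, and the Jacobian need not exist or have full rank. If the blocks have Lipschitz Jacobians, a local error bound suffices and the order is at least 2. It is at least $2^{\lfloor m/s\rfloor}$ if, moreover, any $s$ consecutive blocks have rank $n$ at the solution.

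For a single Lipschitz, strongly semismooth block with an isolated zero and an error bound, the method attains the order $2^{1/n}$ locally. We show that no deterministic method using values and Jacobians can guarantee more.

## 1 Introduction

We study the least squares problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)=\tfrac12\|g_i(x)\|^2,\qquad x\in\Re^n, \tag{1}$$

with continuous data blocks $g_i:\Re^n\to\Re^{r_i}$. We write $g$ for the stacked residual and $J_i(x)$ for the $r_i\times n$ Jacobian of $g_i$. Where $g_i$ is not differentiable, $J_i(x)$ is a substitute, such as an element of the generalized Jacobian.

A batch-type method linearizes all blocks at one point. The Gauss-Newton method is of this type, and it converges quadratically to a zero of a smooth $g$ at which the Jacobian has rank $n$. Yamashita and Fukushima [13] showed that its Levenberg-Marquardt form keeps this rate under the *local error bound*

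$$\operatorname{dist}(x,g^{-1}(0))\le C\|g(x)\|\quad\text{for $x$ near the zero }\bar x. \tag{2}$$

An incremental-type method moves after each block. At step $t$, EKF takes a block $i$ and computes

$$\text{[EKF]}\qquad H_t=\lambda_tH_{t-1}+\delta_tI+J_i(x_t)^TJ_i(x_t),\qquad x_{t+1}=x_t-\alpha_tH_t^{-1}J_i(x_t)^Tg_i(x_t). \tag{3}$$

Bertsekas [1] proved convergence to stationary points for $\alpha_t=1$, $\delta_t=0$ and forgetting factors $\lambda_t$ tending to 1, under boundedness and rank assumptions. The rate is sublinear. Moriyama, Yamashita and Fukushima [8] introduced $\alpha_t$ and $\delta_t$ in order to recover the speed of the Gauss-Newton method. They proved global convergence for bounded runs, and left open the rate and the design of good rules for $\lambda_t$ and $\delta_t$. Gürbüzbalaban, Ozdaglar and Parrilo [6] obtained a linear rate for this kind of stepsize under a gradient growth condition. Zhou, Liu, Liu and Luo [14] reached local order 2 per cycle with a different method, which stores a linearization of every block and requires rank $n$ at the solution.

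In this paper we keep $\alpha_t=1$ and give a rule for $\lambda_t$ and $\delta_t$. Under Lipschitz assumptions it is globally convergent. Suppose that a cluster point $\bar x$ is a zero of $g$, that $g$ is strongly semismooth at $\bar x$, and that the *Polyak–Łojasiewicz inequality*

$$\|\nabla f(x)\|^2\ge\mu f(x)\quad\text{for $x$ near }\bar x \tag{4}$$

holds with some $\mu>0$. This inequality is the usual hypothesis for *linear* convergence of gradient methods. We prove the following R-orders per cycle, all for the same algorithm.

| Further property at $\bar x$ | R-order at least |
|---|---|
| none | $2^{1/n}$ |
| nonsmoothness confined to $v$ directions | $2^{1/(v+1)}$ |
| Lipschitz Jacobians, in which case (2) implies (4) | $2$ |
| Lipschitz Jacobians, any $s$ consecutive blocks of rank $n$ | $2^{\lfloor m/s\rfloor}$ |

The third line achieves the aim of [8] for zero-residual problems, with no rank assumption. The fourth exceeds the order of the Gauss-Newton method when $m\ge2s$. The first covers problems on which that method is not superlinear at all. For example, if $g(x)=(x_1^2+4x_2^2)^{1/2}$, the minimum-norm Gauss-Newton step maps $c(2,\pm1)$ to $\frac35c(2,\mp1)$.

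For nonsmooth problems, the closest work is that of Charisopoulos and Davis [3]. Their batch method collects up to $n$ linearizations and has a fallback iteration. For an isolated zero, the order $2^{1/n}$ is essentially theirs. For nonisolated zeros they assume that the linearizations are accurate at *every* nearby solution, which already fails for $g(x)=\max(x,0)$. The LP-Newton method [4] also requires more than an error bound. We need semismoothness only at the limit point. Pang [10] argued at the limit point in a similar spirit, for intersections of convex sets. We know of no earlier method, using only values and generalized Jacobians, that is proved superlinear under our hypotheses.

Several other ingredients are borrowed. Set-membership filters [11] treat linearization errors as noise, regularization tied to the residual comes from [13], and determinant estimates are classical in recursive least squares [7].

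Section 2 states the algorithm, and Section 3 gives the assumptions and lemmas. Global convergence is proved in Section 4 and superlinear convergence in Section 5. Section 6 contains the lower bound.

We write $\|z\|_W^2=z^TWz$. The letters $C,c$ denote positive constants that may change from line to line and do not depend on the iteration. A sequence $z_k\to\bar x$ has *R-order at least* $\omega>1$ if, for every $\omega'\in(1,\omega)$, we have $\|z_k-\bar x\|\le\exp(-(\omega')^k)$ for all large $k$.

## 2 Algorithm

The algorithm has a parameter $q\in(1,2]$. The orders listed above correspond to $q=2$. Define

$$\Lambda(r)=\log(1/r),\qquad \rho(r)=r\Lambda(r),\qquad \sigma(r)=r^q\Lambda(r).$$

Both $\rho$ and $\sigma$ increase on $(0,1/e]$, and $\rho(r/2)\le\frac34\rho(r)$ for $r\le\frac14$. Since $q>1$, there is a number $\tau\in(0,\frac14]$, depending only on $n,m,q$, such that

$$\sqrt n\,\rho(r)\le 1/e,\qquad \sigma(\sqrt n\,\rho(r))\le \frac r{4\sqrt m}\qquad(0<r\le\tau). \tag{5}$$

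Besides the iterate $x$, the algorithm keeps a point $y$, called the *anchor*, whose residual never increases.

**Extended Kalman Filter with Adaptive Forgetting (EKF-AF)**

**Step.0** Choose $y_0\in\Re^n$, $q$ and $\tau$. Set $y:=y_0$, $\delta:=2$ and $p:=1$.

**Step.1** If $\|g(y)\|\le\tau$, go to Step.2. Otherwise set $x:=y$, $H:=\delta I$, and for $i=1,\dots,m$ set
$$H:=H+J_i(x)^TJ_i(x),\qquad x:=x-H^{-1}J_i(x)^Tg_i(x).$$
If $f(x)\le(1-\delta^{-2})f(y)$, accept the cycle and set $y:=x$. If not, reject it and set $\delta:=2\delta$. Repeat Step.1.

**Step.2** Set $x:=y$ and $W:=\rho(\|g(y)\|)^{-2}I$.

**Step.3** Evaluate $g(x)$. If $\|g(x)\|\le\frac12\|g(y)\|$, set $y:=x$ and then $W:=W+\rho(\|g(y)\|)^{-2}I$.

**Step.4** Take the $m$ blocks in cyclic order, starting from one with the largest $\|g_i(x)\|$. For each block, put $u=g_i(x)$, $J=J_i(x)$, $R=(\operatorname{tr}W^{-1})^{1/2}$, $\sigma=\sigma(R)$, and compute
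$$\nu=u^T(\sigma^2I+JW^{-1}J^T)^{-1}u,\qquad W^+=W+\sigma^{-2}J^TJ,\qquad x^+=x-\sigma^{-2}(W^+)^{-1}J^Tu. \tag{6}$$
If $\nu>1$ or $\|x^+-y\|>1$, the step *fails*: go to Step.5. Otherwise it *passes*: set $x:=x^+$ and $W:=W^+$. After the $m$th block, go to Step.3.

**Step.5** Set $p:=p+1$, then $\tau:=\|g(y)\|/p$, and go to Step.1.

The algorithm stops if it finds an exact zero of $g$, and we assume that this does not happen. We call a stay in Step.1 a *damped phase*. A *fast phase* runs from Step.2 until a failure, and is *endless* if no step fails.

Both phases are instances of (3) with $\alpha_t=1$, where a restart corresponds to $\lambda_t=0$. In a fast phase $H_t=\sigma_t^2W^+$, so the forgetting factor is
$$\lambda_t=(\sigma_t/\sigma_{t-1})^2\le1 .$$
The regularization is $\delta_t=\sigma_t^2/\rho(\|g(y)\|)^2$ just after an anchor is set, and zero otherwise. The number $R$ estimates the distance to a solution, and $\sigma(R)$ estimates the error of a linearization made at that distance.

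The following identity is the standard least squares property of the filter [1].

**Lemma 1** *Let $W$ be positive definite and $\sigma>0$. The quantities in (6) satisfy*
$$\|z-x\|_W^2+\sigma^{-2}\|u+J(z-x)\|^2=\nu+\|z-x^+\|_{W^+}^2\qquad(z\in\Re^n).$$
*In particular, $\|x^+-x\|\le R\sqrt\nu$.*

**Proof :** The left side is a quadratic with Hessian $2W^+$ and minimizer $x^+$. Its minimum is $\sigma^{-2}\|u\|^2-\sigma^{-4}u^TJ(W^+)^{-1}J^Tu$, which equals $\nu$ by the Woodbury formula. For the last claim, take $z=x^+$ and use $W\succeq R^{-2}I$. **QED**

Number the steps of a fast phase by $t=1,2,\dots$. Let $x_t,W_t,R_t,\sigma_t,\nu_t$ be the values used in step $t$, and let $\ell_t(z)=u+J(z-x_t)$ be its linearization. The subscript $[k]$ refers to the first step of cycle $k$. Let $y_1,y_2,\dots$ be the anchors of the phase, and put $\rho_j=\rho(\|g(y_j)\|)$. Define

$$A_t(z)=\sum_{y_j\text{ set before step }t}\rho_j^{-2}\|z-y_j\|^2,\qquad D_t(z)=\sum_{s<t}\sigma_s^{-2}\|\ell_s(z)\|^2,\qquad E_t=\sum_{s<t}\nu_s .$$

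Each term of $A_t$ is centered at the iterate that is current when the term is added. Lemma 1 therefore gives, by induction,

$$A_t(z)+D_t(z)=E_t+\|z-x_t\|_{W_t}^2. \tag{7}$$

The sequences $R_t$ and $\sigma_t$ are nonincreasing, and

$$\rho_{j+1}\le\tfrac34\rho_j,\qquad R_t\le\sqrt n\,\rho_j\quad\text{once $y_j$ has been set}. \tag{8}$$

Near a regular solution, fast forgetting works even in the original filter, with no tests and no additional evaluations.

**Proposition 1** *Let $g(\bar x)=0$, and let the Jacobian of $g$ be Lipschitz near $\bar x$ and have rank $n$ there. Run (3) in cyclic order with $H_0=I$, $\alpha_t=1$, $\delta_t=0$ and*
$$\lambda_1=\dots=\lambda_m\in(0,\tfrac12),\qquad\lambda_{t+m}=2\lambda_t^2 .$$
*If $x_1$ is close enough to $\bar x$, the iterates converge to $\bar x$ with R-order at least 2 per cycle.*

**Proof :** Put $\pi_t=\lambda_1\cdots\lambda_t$, with $\pi_t=1$ for $t\le0$. The iteration is (6) with $W_1=I$ and $\sigma_t^2=\pi_t$. While the iterates stay near $\bar x$, we have $W_t\succeq c\,\pi_{t-m}^{-1}I$ and $\|\ell_t(\bar x)\|\le C\|x_t-\bar x\|^2$. By Lemma 1, $V_t=\|x_t-\bar x\|^2_{W_t}$ then satisfies
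$$V_{t+1}\le V_t+CV_t^2\,\pi_{t-m}^2/\pi_t .$$
For $t\ge m$ we have $\pi_t=2^{t-m}\pi_m\pi_{t-m}^2$, so $\sum_t\pi_{t-m}^2/\pi_t<\infty$. If $V_1$ is small, induction gives $V_t\le2V_1$, which keeps the iterates near $\bar x$ because $W_t\succeq I$. Hence $\|x_t-\bar x\|^2\le C\pi_{t-m}$. The claim follows, since $\lambda_t=\frac12(2\lambda_1)^{2^{k-1}}$ in cycle $k$. **QED**

## 3 Assumptions and Lemmas

Let $\Omega=\{y: f(y)\le f(y_0)\}$. All anchors lie in $\Omega$.

**Assumption 1** *There is $L\ge1$ such that, on every closed unit ball centered in $\Omega$, each $g_i$ is $L$-Lipschitz and $\|J_i\|\le L$.*

**Assumption 2** *On every such ball, each $f_i$ is differentiable, $\nabla f_i=J_i^Tg_i$, and $\nabla f_i$ is $L$-Lipschitz.*

Neither assumption requires $g_i$ to be differentiable. For instance, both hold for $g_i(x)=\max(a^Tx-b,0)$. Assumption 1 is in force throughout Sections 3–5. Assumption 2 concerns only the damped phase.

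**Definition 1** *Let $g(\bar x)=0$. We call $g$ semismooth of order $q$ at $\bar x$ if, for all $i$ and all $x$ near $\bar x$,*
$$\|g_i(x)+J_i(x)(\bar x-x)\|\le C\|x-\bar x\|^q .$$
*For $q=2$ we say strongly semismooth.*

With $J_i$ taken from the generalized Jacobian, the order 2 holds for maps with Lipschitz Jacobians, for max, min and Euclidean norms, for the projection onto the semidefinite cone, and for compositions of these [5, 12]. A locally Lipschitz semialgebraic map is semismooth of some order $q>1$ at each zero [2].

**Definition 2** *The nonsmoothness of $g$ at $\bar x$ is confined to $v$ directions if there is a subspace $\mathcal V$ of dimension $v$ such that*
$$\|(J_i(x)-J_i(x'))P\|\le C(\|x-\bar x\|+\|x'-\bar x\|)^{q-1}$$
*for all $i$ and all $x,x'$ near $\bar x$. Here $P$ is the orthogonal projector onto $\mathcal V^\perp$.*

For Lipschitz Jacobians one can take $v=0$.

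The next three lemmas show that $R_t$ must decrease quickly as long as the steps pass. They do not assume that a solution exists.

**Lemma 2** *Let $b_0,\dots,b_v$ lie in a subspace of dimension $v$ and have norms at most $K$. Let $\theta,\gamma>0$, and suppose that*
$$b_j^T\Big(I+\theta\sum_{l<j}b_lb_l^T\Big)^{-1}b_j\ge\gamma\qquad(j=0,\dots,v).$$
*Then $v\ge1$ and $\theta\gamma\le(2K^2/\gamma)^v$.*

**Proof :** The case $j=0$ gives $b_0\neq0$ and $\gamma\le K^2$. The rank-one determinant formula and the arithmetic-geometric mean inequality yield
$$(1+\theta\gamma)^{v+1}\le\det\Big(I+\theta\sum_{l=0}^vb_lb_l^T\Big)\le(1+2\theta K^2)^v\le(2K^2/\gamma)^v(1+\theta\gamma)^v .$$
**QED**

**Lemma 3** *Suppose that the first step of cycle $k$ passes, and put $a_k=J^Tu/\|u\|$ for that step. Then $\|a_k\|\le L$, $a_ka_k^T\preceq J^TJ$, and*
$$a_k^TW_{[k]}^{-1}a_k\ge\max\Big\{3\sigma_{[k]}^2,\ \frac{R_{[k]}^2}{32mn\,\Lambda(R_{[k]})^2}\Big\}.$$

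**Proof :** We omit the subscripts and put $\varepsilon=\|g(y)\|$. After Step.3 we have $\|g(x)\|\ge\varepsilon/2$. The choice of the block, (5) and (8) give
$$\|u\|\ge\frac\varepsilon{2\sqrt m}\ge2\sigma .$$
In particular $\varepsilon\ge\sigma\ge R^2$. Hence $\Lambda(\varepsilon)\le2\Lambda(R)$, and (8) gives $R\le2\sqrt n\,\varepsilon\Lambda(R)$.

The Cauchy-Schwarz inequality gives $\|u\|^4\le\nu\,u^T(\sigma^2I+JW^{-1}J^T)u$. Since $\nu\le1$,
$$a^TW^{-1}a\ge\|u\|^2-\sigma^2\ge\tfrac34\|u\|^2 .$$
Both lower bounds follow. The other two claims are immediate. **QED**

**Lemma 4** *(a) If the first steps of cycles $k,\dots,k+n$ pass, then*
$$R_{[k+n]}\le C\,\sigma(R_{[k]})\,\Lambda(R_{[k+n]})^{n+1}. \tag{9}$$

*(b) Put $S=m(n+1)$ and $C_0=2S$. There is $\bar R>0$ such that the following holds in every fast phase whenever $R_t\le\bar R$. If step $t+S$ is reached, then $R_{t+S}\le R_t/2$. Moreover,*
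$$\|x_{t'}-x_t\|\le\sum_{s\ge t}R_s\le C_0R_t\qquad(t'\ge t). \tag{10}$$

**Proof :** (a) Put $\theta=(R_{[k+n]}/\sigma_{[k]})^2$ and $\gamma=(64mn\Lambda(R_{[k+n]})^2)^{-1}$. For $k\le j\le k+n$, the matrix $W_{[j]}$ dominates both $R_{[j]}^{-2}I$ and $\sigma_{[k]}^{-2}\sum_{k\le l<j}a_la_l^T$. Since $R_{[j]}\ge R_{[k+n]}$,
$$2R_{[j]}^2W_{[j]}\succeq I+\theta\sum_{k\le l<j}a_la_l^T .$$
By Lemma 3, the vectors $a_k,\dots,a_{k+n}$ satisfy the hypothesis of Lemma 2 with $v=n$. Thus $\theta\le C\gamma^{-(n+1)}$, which is (9).

(b) The function $r/\Lambda(r)^{n+1}$ is increasing and $q>1$. So (9) implies $R_{[k+n]}\le R_{[k]}/2$ when $R_{[k]}$ is small. The steps $t,\dots,t+S-1$ include the first steps of $n+1$ consecutive cycles, which proves the halving. Lemma 1 and summation give (10). **QED**

The next lemma is the key to nonisolated solutions. It says that a phase cannot fail close to a given semismooth zero. That zero need not be the nearest one, and nothing is assumed about the other zeros.

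**Lemma 5** *Let $g$ be semismooth of order $q$ at a zero $\bar x$. There is $\eta>0$ with the following property. If a fast phase starts with residual at most $\eta$ and fails, then its last anchor $y$ satisfies*
$$\|y-\bar x\|>\eta\,\rho(\|g(y)\|).$$

**Proof :** Suppose that $\Delta:=\|y-\bar x\|\le\eta\rho(\|g(y)\|)$. Let $T$ be the failing step, and let $b$ be the first step after $y$ is set, so that $x_b=y$. For small $\eta$ we have $R_1\le\bar R$ and $C_0R_1\le1$. If $\nu_T\le1$, then Lemma 1 and (10) would give $\|x^+-y\|\le1$. Hence $\nu_T>1$. We derive a contradiction.

First we show that
$$A_t(\bar x)-E_t\le\tfrac12\qquad\text{if }t\ge b\text{ or }R_t\le\Delta. \tag{11}$$
Suppose that $t=b$, or that $t<b$ and $R_t\le\Delta$. By (10), $\|x_t-\bar x\|\le(C_0+1)\Delta$. By (8) and (10), every anchor set before step $t$ satisfies $\|x_t-y_j\|\le C_0\sqrt n\rho_j$. Also $E_t\ge A_t(x_t)$ by (7). Therefore
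$$A_t(\bar x)-E_t\le\sum_j\rho_j^{-2}\|x_t-\bar x\|\big(\|x_t-\bar x\|+2\|x_t-y_j\|\big)\le C\sum_j\frac\Delta{\rho_j}\le4C\eta ,$$
where we used $\Delta\le\rho_j$ and (8). This is at most $\frac12$ for small $\eta$. For $t>b$ we have $A_t=A_b$ and $E_t\ge E_b$. This proves (11).

Next we show by induction that $D_t(\bar x)\le\frac12$ for $t\le T+1$, where $D_{T+1}$ includes the failing linearization. We have $D_1=0$. Assume the bound up to an index $t\le T$, and let $s\le t$.

- If $s\ge b$ or $R_s\le\Delta$, then (7) and (11) give $\|\bar x-x_s\|_{W_s}\le1$. Hence $\|\bar x-x_s\|\le R_s$.
- Otherwise $\|\bar x-x_s\|\le\Delta+\|x_b-x_s\|\le(C_0+1)R_s$.

In both cases semismoothness gives $\sigma_s^{-2}\|\ell_s(\bar x)\|^2\le C\Lambda(R_s)^{-2}$. By the halving in Lemma 4,
$$D_{t+1}(\bar x)\le CS\sum_{j\ge0}\big(\Lambda(R_1)+j\log2\big)^{-2}.$$
The right side does not depend on $t$ and is at most $\frac12$ for small $\eta$. This completes the induction.

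Finally, Lemma 1 and (7) give $E_T+\nu_T\le A_T(\bar x)+D_{T+1}(\bar x)$. With (11) we obtain $\nu_T\le1$, a contradiction. **QED**

The last lemma describes a damped cycle.

**Lemma 6** *Let Assumptions 1 and 2 hold. There are constants $C_1$ and $\delta^*\ge C_1\|g(y_0)\|$ such that the point $x$ produced by a cycle of Step.1 satisfies the following.*

*(a) If $\delta\ge C_1\|g(y)\|$, then $\|x-y\|\le C_1\|g(y)\|/\delta$.*

*(b) If $\delta\ge\delta^*$ and the cycle is rejected, then $\|\nabla f(y)\|^2\le4f(y)/\delta$.*

*(c) If $\delta\ge\delta^*$ and the cycle is accepted, then $f(y)-f(x)\ge\|\nabla f(y)\|^2/(4\delta)$.*

**Proof :** Put $\varepsilon=\|g(y)\|$. An inner step from a point $z$ with $\|z-y\|\le1$ has length at most $L(\varepsilon+L\|z-y\|)/\delta$. With $C_1=mL(1+L^2)^m$, induction shows that all inner iterates lie within $C_1\varepsilon/\delta\le1$ of $y$. This proves (a).

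We also have $\|H^{-1}-\delta^{-1}I\|\le mL^2/\delta^2$. By Assumption 2,
$$x-y=-\delta^{-1}(\nabla f(y)+e),\qquad\|e\|\le C\varepsilon/\delta .$$
For $\delta\ge4mL$, the descent lemma gives $f(x)-f(y)\le-\|\nabla f(y)\|^2/(2\delta)+2\|e\|^2/\delta$. So, if $\delta^*$ is large enough,
$$f(y)-f(x)\ge\frac{\|\nabla f(y)\|^2}{2\delta}-\frac{f(y)}{\delta^2}.$$
A rejection means $f(y)-f(x)<f(y)/\delta^2$, which gives (b). An acceptance means the opposite, which gives (c). **QED**

## 4 Global Convergence Analysis

We first describe an endless fast phase.

**Theorem 1** *Let Assumption 1 hold. If a fast phase is endless, its iterates converge to a zero $\bar x$ of $g$. The R-order of $\{x_{[k]}\}$ is at least*

*(a) $q^{1/n}$ in all cases;*

*(b) $q^{1/(v+1)}$ if the nonsmoothness at $\bar x$ is confined to $v$ directions;*

*(c) $q^{\lfloor m/s\rfloor}$ if $s\le m$, the $J_i$ are continuous at $\bar x$, and any $s$ cyclically consecutive matrices $J_i(\bar x)$ together have rank $n$.*

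**Proof :** Suppose that $\inf R_t>0$. By (8) the anchor changes only finitely often, and $\sigma_t$ is bounded away from zero. Hence $\|W_t\|=O(t)$. But Lemma 3 shows that $\det W_t$ grows by a factor of at least 4 in every cycle, a contradiction. Thus $R_t\to0$. By (10), the iterates converge to some $\bar x$, and
$$\|x_t-\bar x\|\le C_0R_t\quad\text{for large }t. \tag{12}$$
Since $\nu_t\le1$, the residual at step $t$ satisfies $\|u\|^2\le\sigma_t^2+L^2R_t^2$. Every block occurs in every cycle, so $g(\bar x)=0$.

(a) Put $d_k=\Lambda(R_{[k]})$. Inequality (9) gives
$$d_{k+n}+(n+1)\log d_{k+n}\ge qd_k-\log d_k-C .$$
Therefore $\liminf d_{k+n}/d_k\ge q$, and (12) gives the claim.

(b) Fix a large $k$, and let $\hat J_i$ be the matrices used in cycle $k$. Put $k'=k+v+1$,
$$\theta=(R_{[k']}/\sigma_{[k]})^2,\qquad\gamma=(64mn\Lambda(R_{[k']})^2)^{-1},$$
and, for $k<j\le k'$,
$$B_j=I+\theta\sum_{i=1}^m\hat J_i^T\hat J_i+\theta\sum_{k<l<j}a_la_l^T .$$
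As in Lemma 4, $2R_{[j]}^2W_{[j]}\succeq B_j$, and hence $\|a_j\|_{B_j^{-1}}\ge\sqrt\gamma$.

We have $a_j=J_i(x_{[j]})^Tw$ for some block $i$ and unit vector $w$. Decompose
$$a_j=\hat J_i^Tw+b_j+e_j,\qquad b_j\in\mathcal V,\quad e_j\in\mathcal V^\perp .$$
Then $\|b_j\|\le2L$. Definition 2 and (12) give $\|e_j\|\le CR_{[k]}^{q-1}$. Since $\theta\le R_{[k]}^{-2(q-1)}$, we get $\theta\|e_j\|^2\le C$. For every $z$,
$$(b_j^Tz)^2\le3\big((a_j^Tz)^2+\|\hat J_iz\|^2+\|e_j\|^2\|z\|^2\big).$$
It follows that $\tilde B_j:=I+\theta\sum_{k<l<j}b_lb_l^T\preceq CB_j$. Also $\|\hat J_i^Tw\|_{B_j^{-1}}\le\theta^{-1/2}$. Consequently
$$\|b_j\|_{\tilde B_j^{-1}}\ge c\,\|b_j\|_{B_j^{-1}}\ge c\big(\sqrt\gamma-C\theta^{-1/2}\big).$$
So either $\theta\le4C^2/\gamma$, or Lemma 2 applies to the $v+1$ vectors $b_j$ with $c^2\gamma/4$ in place of $\gamma$. In both cases $\theta\le C\gamma^{-(v+1)}$, that is,
$$R_{[k+v+1]}\le C\sigma(R_{[k]})\Lambda(R_{[k+v+1]})^{v+1}.$$
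We conclude as in (a).

(c) If steps $t,\dots,t+s-1$ belong to one late cycle, then $W_{t+s}\succeq c\,\sigma_t^{-2}I$. Hence $R_{t+s}\le C\sigma(R_t)$. Each cycle contains $\lfloor m/s\rfloor$ disjoint groups of this kind, so $\liminf d_{k+1}/d_k\ge q^{\lfloor m/s\rfloor}$. **QED**

From now on, the *anchor sequence* consists of the values of $y$ after each cycle of either phase.

**Theorem 2** *Let Assumptions 1 and 2 hold. Then $f$ is nonincreasing and $\nabla f$ tends to zero along the anchor sequence.*

**Proof :** Monotonicity is clear. If $f(y)\to0$, the claim follows from $\|\nabla f(y)\|\le L\sqrt m\|g(y)\|$. Suppose that $f(y)$ has a positive limit.

By Theorem 1, no fast phase is endless. By Step.5, the residual is at least halved between two fast phases. So the run ends in an endless damped phase. Infinitely many of its cycles are rejected, since otherwise $f(y)$ would tend to zero geometrically. Thus $\delta\to\infty$, and Lemma 6(b) gives $\liminf\|\nabla f(y)\|=0$.

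Fix $\gamma>0$. By Lemma 6(a),(c), a late accepted cycle with $\|\nabla f(y)\|\ge\gamma$ satisfies
$$\|\nabla f(x)-\nabla f(y)\|\le C/\delta\le C\gamma^{-2}(f(y)-f(x)).$$
Sum this from any late anchor $y$ until the first anchor at which $\|\nabla f\|<\gamma$. We obtain $\|\nabla f(y)\|\le\gamma+C\gamma^{-2}(f(y)-\lim f)$. Hence $\limsup\|\nabla f(y)\|\le\gamma$, and $\gamma$ is arbitrary. **QED**

## 5 Superlinear Convergence

It remains to show that an endless fast phase occurs. The argument uses just one property of the damped phase:

**(T)** *There are a neighborhood $U$ of $\bar x$ and a constant $C_T$ such that, if an anchor $y\in U$ belongs to a damped phase, all later anchors of that phase lie within $C_T\|g(y)\|$ of $y$.*

**Proposition 2** *Let Assumption 1 hold. Let $\bar x$ be a cluster point of the anchor sequence with $g(\bar x)=0$. Suppose that $g$ is semismooth of order $q$ at $\bar x$ and that (T) holds. Then some fast phase is endless, and its iterates converge to $\bar x$. This remains true if the cycle in Step.1 is replaced by any update of $y$ that does not increase $\|g(y)\|$.*

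**Proof :** The residuals of the anchors decrease to zero, so every damped phase ends.

Consider a change of anchor in a fast phase, starting from a small residual $\varepsilon$. It at least halves the residual, and by (8) and (10) its length is at most $C_0\sqrt n\rho(\varepsilon)$. Every damped phase after the first also at least halves the residual. Together with (T), two geometric sums show that the anchors following a late anchor $y$ stay within $C\rho(\|g(y)\|)$ of $y$, up to and including a first exit from $U$.

Some late anchor is arbitrarily close to $\bar x$, so from then on no exit occurs. Since $\bar x$ is a cluster point,
$$\|y-\bar x\|\le C\rho(\|g(y)\|)\quad\text{for all late anchors }y. \tag{13}$$

Suppose that every fast phase fails. Let $y$ be the last anchor of the $p$th fast phase, and put $\varepsilon=\|g(y)\|$. The following damped phase ends at a point $y'$ with $\|y'-y\|\le C_T\varepsilon$ and $\|g(y')\|\le\varepsilon/p$. Applying (13) to $y'$, we obtain
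$$\frac{\|y-\bar x\|}{\rho(\varepsilon)}\le\frac{C_T}{\Lambda(\varepsilon)}+C\,\frac{1+\log p}{p}\longrightarrow0\qquad(p\to\infty).$$
This contradicts Lemma 5. Hence some fast phase is endless. Its iterates converge by Theorem 1, and their limit is $\bar x$ by (13). **QED**

We can now state the main result.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\bar x$ be a cluster point of the anchor sequence with $g(\bar x)=0$. Suppose that $g$ is semismooth of order $q$ at $\bar x$ and that (4) holds. Then EKF-AF has only finitely many failures, and its iterates converge to $\bar x$ with the R-orders stated in Theorem 1.*

*The error bound (2) may be assumed instead of (4) if $g$ is continuously differentiable near $\bar x$, or if $f$ is convex, or if $\bar x$ is an isolated zero.*

**Proof :** We verify (T). Choose a ball around $\bar x$ on which (4) holds and $C_1\|g\|\le1$. Consider an accepted cycle that starts from an anchor $y$ in this ball. If $\delta\ge\delta^*$, Lemma 6(c) gives $f(y)-f(x)\ge\mu f(y)/(4\delta)$. If $\delta<\delta^*$, the acceptance test gives $f(y)-f(x)\ge f(y)/(\delta\delta^*)$. In both cases $\|g(y)\|-\|g(x)\|\ge c\|g(y)\|/\delta$. By Lemma 6(a),
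$$\|x-y\|\le C\big(\|g(y)\|-\|g(x)\|\big).$$
These inequalities telescope. A damped phase that comes close enough to $\bar x$ therefore stays in the ball, and (T) holds. Now apply Proposition 2 and Theorem 1.

For the last claim, let $x$ be near $\bar x$ and let $z$ be a nearest zero. If $f$ is convex, then $\nabla f(x)^T(x-z)\ge f(x)$. In the other two cases $J_i(x)(x-z)=g_i(x)+o(\|x-z\|)$, and (2) gives the same inequality. With (2) it yields $\|\nabla f(x)\|\ge c\|g(x)\|$, which is (4). **QED**

We give four applications.

**Smooth problems.** Let the Jacobians be locally Lipschitz, let $\Omega$ be bounded, and take $q=2$. Then Assumptions 1 and 2 hold and $v=0$. If a cluster point is a zero satisfying (2), the R-order is at least 2 per cycle. For $m\ge n$ scalar equations whose gradients at that zero are in general position, it is at least $2^{\lfloor m/n\rfloor}$.

**Complementarity problems.** Let $g_i(x)=\phi(x_i,F_i(x))$ with $\phi(a,b)=\sqrt{a^2+b^2}-a-b$. Suppose that $F$ has a locally Lipschitz Jacobian and that $\Omega$ is bounded. Then Assumptions 1 and 2 hold, and $g$ is strongly semismooth [5]. Take for $\mathcal V$ the span of the $i$th coordinate vectors and the gradients $\nabla F_i(\bar x)$, over the $\kappa$ indices with $\bar x_i=F_i(\bar x)=0$. If a cluster point $\bar x$ is a solution satisfying (4), the R-order with $q=2$ is at least $2^{1/(2\kappa+1)}$. Neither uniqueness nor strict complementarity is needed.

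The third application uses only the values and gradients of the terms $f_i$, as back propagation does.

**Corollary 1** *Let $f_1,\dots,f_m$ be nonnegative functions with Lipschitz gradients on $\Re^n$. Run EKF-AF with $q=3/2$, $g_i=\sqrt{2f_i}$ and $J_i=\nabla f_i^T/g_i$, where $J_i=0$ if $f_i=0$. Suppose that a cluster point $\bar x$ of the anchors satisfies $f(\bar x)=0$ and (4), and that the $f_i$ have Lipschitz Hessians near $\bar x$. Then the R-order is at least $(3/2)^{1/n}$ per cycle.*

**Proof :** Nonnegativity gives $\|\nabla f_i\|^2\le Cf_i$, so Assumptions 1 and 2 hold. To verify semismoothness, put $h(s)=f_i(\bar x+s(x-\bar x))$. Then $h(0)=h'(0)=0$, and $|h''(s)-h''(0)|\le\xi:=C\|x-\bar x\|^3$ on $[0,2]$. The linearization error is zero if $h(1)=0$, and otherwise equals
$$|2h(1)-h'(1)|/\sqrt{2h(1)} .$$
The numerator is at most $2\xi$. So the error is at most $\sqrt{2\xi}$ if $h(1)\ge\xi$.

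If $0<h(1)<\xi$, then $h''\le4\xi$ on $[0,2]$. Hence $0\le h(1)+sh'(1)+2\xi s^2$ for $|s|\le1$. Taking $s=\pm\sqrt{h(1)/\xi}$ gives $|h'(1)|\le3\sqrt{\xi h(1)}$, and the error is again $O(\sqrt\xi)$. Theorem 3 applies. **QED**

The fourth application uses a different damped phase and does not need Assumption 2.

**Corollary 2** *Let $\Phi:\Re^n\to\Re^n$ be firmly nonexpansive and have a fixed point. Let $m=1$ and $g=I-\Phi$, with $J$ taken from the generalized Jacobian. Replace the cycle in Step.1 by $y:=\Phi(y)$. Then the anchors converge to a fixed point $\bar x$. If (2) holds and $g$ is semismooth of order $q$ at $\bar x$, the iterates have R-order at least $q^{1/n}$.*

**Proof :** Assumption 1 holds. Iterating $\Phi$ increases neither $\|g\|$ nor the distance to any fixed point, and it drives $\|g\|$ to zero. Together with Theorem 1 and Step.5, this shows that the residuals of the anchors tend to zero. The anchor changes in fast phases have summable lengths, as in Proposition 2. Hence the distance from the anchors to each fixed point converges. The anchors are thus bounded, and since every cluster point is a fixed point, they converge.

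A damped phase stays within $2\operatorname{dist}(y,g^{-1}(0))$ of any of its earlier anchors $y$. So (2) implies (T), and Proposition 2 and Theorem 1 apply. **QED**

With $q=2$, Corollary 2 covers the Douglas-Rachford operator of a semidefinite program, because the projection onto the semidefinite cone is strongly semismooth [12].

## 6 Optimality of the Order

For $m=1$, a cycle of the fast phase evaluates $g$ and $J$ at a single point. We compare EKF-AF with an arbitrary *deterministic method*. This is any rule that produces points $z_1,z_2,\dots$, where $z_{k+1}$ depends only on the values of $g$ and $J$ at $z_1,\dots,z_k$.

Let $\mathcal G_q$ be the class of problems with $m=1$ that have the following properties:

- $g$ is Lipschitz on $\Re^n$, and $J$ is taken from its generalized Jacobian;
- $g$ has a unique zero $\bar x$, and (2) holds;
- $g$ is semismooth of order $q$ at $\bar x$.

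**Theorem 4** *(a) On every problem in $\mathcal G_q$, EKF-AF converges with R-order at least $q^{1/n}$ from all points close enough to $\bar x$.*

*(b) Let $1\le v\le n$. For every deterministic method there is a problem in $\mathcal G_q$, with nonsmoothness confined to $v$ directions, such that*
$$\|z_k-\bar x\|\ge\exp(-Cq^{k/v})\qquad(k=1,2,\dots).$$
*The zero $\bar x$ can be placed arbitrarily close to any prescribed point.*

With $v=n$, this shows that $q^{1/n}$ is the optimal order on $\mathcal G_q$. It also shows that the number $v+1$ in Theorem 1(b) cannot be lowered below $v$.

**Proof :** (a) If $y_0$ is close to $\bar x$, a fast phase starts at once. By (10) it stays close to $\bar x$. By (2), each of its anchors satisfies $\|y-\bar x\|\le C\|g(y)\|\le\eta\rho(\|g(y)\|)$. By Lemma 5 the phase is endless, and Theorem 1 applies.

(b) We use a resisting oracle in the sense of [9]. It suffices to construct a scalar $g$ on $\Re^v$, since the remaining coordinates can be appended as further components of $g$. We take the prescribed point to be the origin and use the maximum norm.

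Fix a smooth function $\beta:\Re^v\to[0,1]$ that equals 1 for $\|z\|\le\frac12$ and 0 for $\|z\|\ge1$. Choose a small $r_1>0$ with $r_1^{q-1}\le\frac14$, and put $r_{j+1}=2^{-v}r_j^q$. We will choose vectors $w_j$ with $\|w_j\|\le r_j^q$. Set $c_0=0$, $c_j=c_{j-1}+w_j$, and
$$\beta_j(x)=\beta\Big(\frac{x-c_{j-1}}{r_j}\Big),\qquad\psi(x)=x-\sum_{j\ge1}\beta_j(x)w_j,\qquad g(x)=\|\psi(x)\| .$$
Let $J(x)=\pm\nabla\psi_i(x)^T$, where $i$ is the first index attaining the maximum and the sign is that of $\psi_i(x)$, taken as $+$ at zero.

We first check that $g\in\mathcal G_q$ for every choice of the $w_j$. Let $K_j$ be the closed cube of radius $r_j$ around $c_{j-1}$. The cube $K_{j+1}$ lies within $3r_j/8$ of $c_{j-1}$, where $\beta_j=1$. So the cubes shrink to $\bar x=\lim c_j$, and $\psi(\bar x)=0$.

The series of derivatives converges uniformly, and at each point at most one $\nabla\beta_j$ is nonzero. Where $\nabla\beta_j(x)\ne0$, we have $\|x-\bar x\|\ge r_j/8$ and $\|\psi'(x)-I\|\le Cr_j^{q-1}$. Thus, everywhere,
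$$\|\psi'(x)-I\|\le C\min\{r_1,\|x-\bar x\|\}^{q-1}.$$
For small $r_1$ this gives the Lipschitz property, the bound $g(x)\ge\frac12\|x-\bar x\|$, and semismoothness of order $q$.

Now divide the queries into stages of $v$ each. In stage $j$ we determine $w_j$. Initially each coordinate of $w_j$ is free in $[-r_j^q,r_j^q]$. We answer a query $z$ using the first $j$ terms of the series.

- If $\beta_j(z)=0$, then also $\nabla\beta_j(z)=0$, and the answer does not depend on $w_j$.
- If $\beta_j(z)>0$, choose a free coordinate $i$ and an endpoint of its interval so as to maximize $|\psi_i(z)|$. Fix that coordinate at that endpoint, and shrink the other free intervals to their middle halves. No free coordinate can now attain the maximum that defines $g(z)$, so $g(z)$ and $J(z)$ are determined.

A free coordinate is available for each of the $v$ queries. At the end of the stage, fix any remaining coordinates within their intervals.

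Every query $z$ of stage $j$ satisfies $\|z-c_j\|\ge2r_{j+1}$. Indeed, if $\beta_j(z)=1$, the coordinate fixed for $z$ had an interval of half-length at least $2^{1-v}r_j^q=2r_{j+1}$, and we chose the farther endpoint. If $\beta_j(z)<1$, then $\|z-c_j\|\ge r_j/2-r_j^q\ge2r_{j+1}$.

Hence all later terms of the series vanish near $z$, and our answers are those of the final function. Since $\bar x\in K_{j+1}$, we also have $\|z-\bar x\|\ge r_{j+1}$. Finally, $\log(1/r_{j+1})\le Cq^j$, and query $k$ belongs to stage $\lceil k/v\rceil$. **QED**

## 7 Conclusion

On zero-residual problems satisfying the hypotheses of Theorem 3, EKF becomes superlinearly convergent when each linearization is weighted by its expected accuracy. The order is at least 2 for smooth data under a local error bound. It remains above 1 for semismooth data, because the matrix of the filter combines linearizations taken at different points.

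The results are asymptotic. We have not estimated when the last failure occurs, and we report no numerical experiments. For problems with nonzero residual we prove stationarity but no rate. It remains open whether the error bound (2) can replace (4) in Theorem 3 for general nonconvex, nonsmooth problems with nonisolated zeros.

## References

[1] D. P. Bertsekas, *Incremental Least Squares Methods and the Extended Kalman Filter*, SIAM Journal on Optimization, Vol. 6, pp. 807-822, 1996.

[2] J. Bolte, A. Daniilidis and A. Lewis, *Tame Functions Are Semismooth*, Mathematical Programming, Vol. 117, pp. 5-19, 2009.

[3] V. Charisopoulos and D.-Davis, *A Superlinearly Convergent Subgradient Method for Sharp Semismooth Problems*, Mathematics of Operations Research, Vol. 49, 2024.

[4] F. Facchinei, A. Fischer and M. Herrich, *An LP-Newton Method: Nonsmooth Equations, KKT Systems, and Nonisolated Solutions*, Mathematical Programming, Vol. 146, pp. 1-36, 2014.

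[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[6] M. Gürbüzbalaban, A. Ozdaglar and P. Parrilo, *A Globally Convergent Incremental Newton Method*, Mathematical Programming, Vol. 151, pp. 283-313, 2015.

[7] T. L. Lai and C. Z. Wei, *Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems*, Annals of Statistics, Vol. 10, pp. 154-166, 1982.

[8] H. Moriyama, N. Yamashita and M. Fukushima, *The Incremental Gauss-Newton Algorithm with Adaptive Stepsize Rule*, manuscript, Kyoto University, January 2001.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] C. H. J. Pang, *Set Intersection Problems: Supporting Hyperplanes and Quadratic Programming*, Mathematical Programming, Vol. 149, pp. 329-359, 2015.

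[11] E. Scholte and M. E. Campbell, *A Nonlinear Set-Membership Filter for On-Line Applications*, International Journal of Robust and Nonlinear Control, Vol. 13, pp. 1337-1358, 2003.

[12] D. Sun and J. Sun, *Semismooth Matrix-Valued Functions*, Mathematics of Operations Research, Vol. 27, pp. 150-169, 2002.

[13] N. Yamashita and M. Fukushima, *On the Rate of Convergence of the Levenberg-Marquardt Method*, Computing Supplementa, Vol. 15, pp. 239-249, 2001.

[14] Z. Zhou, Z. Liu, C. Liu and L. Luo, *Incremental Gauss-Newton Methods with Superlinear Convergence Rates*, arXiv:2407.03195, 2024.
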